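\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\var{\mathop{\rm var}\nolimits}
\def\Normal{\mathop{\rm Normal}\nolimits}
\def\Re{\mathop{\rm Re}\nolimits}
\def\Im{\mathop{\rm Im}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tav}{t_{\rm av}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\pf}{\noindent\textbf{proof:} }
\newcommand{\QED}{\begin{flushright}{\it Q.E.D.}\end{flushright}}

\begin{document}

\title{Asymptotic Covariance and Convergence Assessment of Finite Markov Chains without Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence criterion of Cosma and Asgharian (2008) is calibrated by the limiting covariance of the visit frequencies of a Markov chain. Under detailed balance this covariance determines the chain. We find, for every target $\pi$ on a finite set, how much slowness it can conceal without detailed balance. Let $p=\max_x\pi_x$ and $q=\sum_x\pi_x^2$, and suppose that the asymptotic variance of every function lies between $a$ and $b$ times its variance under $\pi$, where $1\le a\le b$. Up to absolute constants, the largest possible $L^2$ relaxation time is $b^2/\{p(ap+bq)\}$, and the largest possible convergence time of ergodic averages is $b/p$. Under detailed balance both are of order $b$. The orders are attained by an explicit chain that has exactly the limiting covariance of a reversible sampler. When the covariance is that of independent sampling, we also obtain the sharp constant for the relaxation time as $p\to0$. For large uniform targets, we exhibit a nonreversible sampler that passes the test of Cosma and Asgharian at the nominal rate while its total variation distance from $\pi$ tends to one.
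\end{abstract}

\begin{center}
1. INTRODUCTION
\end{center}

Let $\pi$ be a distribution on a set $S$ of $m$ states, to be sampled by a Markov Chain Monte Carlo (MCMC) method, and let $\hat\pi$ be the vector of visit frequencies after $n$ iterations. Then $\sqrt n(\hat\pi-\pi)$ is asymptotically normal, with a covariance matrix $\Sigma$ that depends on the sampler. Asymptotic standard errors and effective sample sizes depend on the sampler only through $\Sigma$.

Cosma and Asgharian (2008) base a test of stationarity on this limit. Writing $\pi_x\propto e^{-E_x}$, they monitor
\[
V_n=\frac nm\sum_{x\in S}\Big(\hat\pi_xe^{E_x}-\frac1m\sum_{y\in S}\hat\pi_ye^{E_y}\Big)^2 .
\]
This is a fixed quadratic form in $\sqrt n(\hat\pi-\pi)$, so its limit is a weighted sum of $\chi^2_1$ variables whose weights are determined by $\Sigma$. Lysy, Asgharian, and Partovi Nia (2017) develop a Hotelling version of the statistic. Cosma and Asgharian assume detailed balance, but their limit theorem uses it only to simplify the formula for $\Sigma$. Moreover, their applications update one variable after another, which in general destroys detailed balance. It is therefore natural to ask whether the assumption can be removed.

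The limit theorem survives its removal. What is at stake is the link between $\Sigma$ and convergence. For a reversible chain with nonnegative spectrum, the relaxation time is about half the largest integrated autocorrelation time. Nonreversible chains can converge much faster than their reversible counterparts (Diaconis, Holmes, and Neal 2000), but Vialaret and Maire (2018) give examples in which nonreversibility lowers asymptotic variances and slows convergence. Chatterjee (2023) shows that the convergence of ergodic averages is governed by a singular value of the generator, and can be much faster than mixing. A general bound on the eigenvalues, which loses a factor of order $m^2$, follows from the theorem of Dmitriev and Dynkin (1946); we recall it in Section 5.

We determine the worst case for each target separately. Suppose that all integrated autocorrelation times lie in $[a,b]$, with $a\ge1$. The largest relaxation time is then of order
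\[
\frac{b^2}{p(ap+bq)},\qquad p=\max_x\pi_x,\quad q=\sum_x\pi_x^2 .
\]
The number of states does not appear. In particular, every target has a sampler whose matrix $\Sigma$, and hence whose limit law for $V_n$, is exactly that of independent sampling, and whose relaxation time is of order $p^{-2}$. No such sampler is slower in order.

Section 2 fixes notation. Section 3 proves the upper bounds, constructs chains that attain them, and finds the sharp constant when $a=b=1$. Section 4 applies the construction to the test based on $V_n$ and to samplers made of two reversible updates. Section 5 compares the results with earlier work and states their limitations.

\begin{center}
2. PRELIMINARIES
\end{center}

Throughout, $m\ge2$, every $\pi_x$ is positive, and $X_0,X_1,\ldots$ is an irreducible chain with transition matrix $P$ and stationary distribution $\pi$. Since $\pi$ denotes the target, we write $\varpi=3.14159\ldots$ for the circle constant. Inner products, norms and adjoints refer to the complex space $L^2(\pi)$, and $L_0$ is its subspace of functions with mean $\pi(f)=0$. Let $F=(I-P)^{-1}$ on $L_0$. The norms $\|P^t\|$ and $\|F\|$ are always taken on $L_0$. Thus $\|P^t\|$ is the maximal correlation between $X_0$ and $X_t$ in the stationary chain. Put $\bar h_n=n^{-1}\sum_{t<n}h(X_t)$.

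\begin{definition}
The relaxation time $\trel$ is the least $t$ with $\|P^t\|\le1/e$. The averaging time $\tav$ is the least $n$ such that, in the stationary chain, $\var(\bar h_n)\le\frac14\var_\pi(h)$ for all real $h$. The mixing time $\tmix$ is the least $t$ such that $P^t(x,\cdot)$ is within $1/4$ of $\pi$ in total variation for all $x$.
\end{definition}

We recall the following result (Kemeny and Snell 1960, Jones 2004).

\begin{theorem}[Central Limit Theorem]\label{clt}
Let $\Gamma=F+F^*-I$. For real $h\in L_0$ and any initial distribution, $\sqrt n\,\bar h_n$ converges in law to $\Normal(0,\sigma_h^2)$, where $\sigma_h^2=h'\Sigma h=\langle h,\Gamma h\rangle$.
\end{theorem}

The ratio $\sigma_h^2/\var_\pi(h)$ is the integrated autocorrelation time of $h$. Independent sampling has $\Gamma=I$.

\begin{definition}
For $1\le a\le b$, let $\mathcal P(\pi;a,b)$ be the set of irreducible transition matrices with stationary distribution $\pi$ such that $a\var_\pi(h)\le\sigma_h^2\le b\var_\pi(h)$ for all real $h\in L_0$.
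\end{definition}

We shall use two identities. If $f\in L_0$ and $h=(I-P)f$, then
\begin{equation}\label{energy}
\langle h,\Gamma h\rangle=2\Re\langle f,h\rangle-\|h\|^2=\|f\|^2-\|Pf\|^2 .
\end{equation}
Also $\sum_{t<n}(n-t)P^t=nF-P(I-P^n)F^2$ on $L_0$. Hence, for real $h\in L_0$, the stationary chain satisfies
\begin{equation}\label{finite}
\var(\bar h_n)=\frac{\sigma_h^2}{n}-\frac2{n^2}\langle h,P(I-P^n)F^2h\rangle .
\end{equation}

The lower bound in Definition 2 holds with $a=1$ for every lazy chain $P=(I+K)/2$, with $K$ stochastic. This follows from (\ref{energy}), because $\|Pf\|^2+\|h\|^2=(\|f\|^2+\|Kf\|^2)/2\le\|f\|^2$.

Detailed balance means $P=P^*$. In that case $\Gamma=(I+P)(I-P)^{-1}$, so $\pi$ and $\Sigma$ determine $P$. A reversible member of $\mathcal P(\pi;a,b)$ has its spectrum on $L_0$ in $[0,(b-1)/(b+1)]$. With (\ref{finite}), this gives
\begin{equation}\label{rev}
\trel\le\lceil b/2\rceil,\qquad\tav\le\lceil4b\rceil\qquad\textrm{under detailed balance.}
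\end{equation}

\begin{center}
3. COVARIANCE AND CONVERGENCE WITHOUT DETAILED BALANCE
\end{center}

Recall that $p=\max_x\pi_x$ and $q=\sum_x\pi_x^2$, and define
\[
\Lambda=\frac{b^2}{p(ap+bq)},\qquad R=\frac{b+1}{p}.
\]
The following result replaces (\ref{rev}) when detailed balance is dropped.

\begin{theorem}\label{main}
There are absolute constants $c,C,p_0>0$ such that the following statements hold for every $\pi$ and all $1\le a\le b$.
\begin{enumerate}
\item Every chain in $\mathcal P(\pi;a,b)$ has $\trel\le C\Lambda$ and $\tav\le Cb/p$.
\item Some chain in $\mathcal P(\pi;a,b)$ has $\trel\ge c\Lambda$ and $\tav\ge cb/p$, and has the same matrix $\Sigma$ as a reversible member of $\mathcal P(\pi;a,b)$. If $p\le p_0$, this chain is at total variation distance at least $0.9$ from $\pi$ at all times $t\le c\Lambda$, from every initial state.
\end{enumerate}
\end{theorem}

Thus the worst ratio $\trel/b$ is of order $p^{-2}$ when $a=b$, and increases to order $1/(pq)$ as $b/a\to\infty$. Part 1 is proved in Subsection 3.1 and part 2 in Subsection 3.2.

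\begin{flushleft}
3.1 Upper bounds
\end{flushleft}

The matrix $\Sigma$ gives only the self-adjoint part of $F$. We control the other part by stopping the chain at one state, which produces an operator with nonnegative entries. For $k\in S$, let $T_k=\min\{t\ge0:X_t=k\}$ and define, on all of $L^2(\pi)$,
\[
G_kg(x)=\E_x\sum_{t<T_k}g(X_t).
\]
The function $G_kg$ vanishes at $k$, does not depend on $g(k)$, and satisfies $(I-P)G_kg=g$ off $k$. By optional stopping, $G_k(I-P)u=u-u(k)$ for every $u$. In particular,
\begin{equation}\label{FG}
Fh=G_kh-\pi(G_kh),\qquad h\in L_0 .
\end{equation}

\begin{lemma}\label{green}
If $P\in\mathcal P(\pi;a,b)$, then $\|G_k\|\le(b+1)/\pi_k$ for every $k$, and $\|F\|\le R$.
\end{lemma}

\pf
Let $g$ be real with $g(k)=0$, and put $h=(I-P)G_kg$. Since $h$ has mean zero and agrees with $g$ off $k$, we have $h=g-\pi(g)\mathbf 1_k/\pi_k$. By the Cauchy--Schwarz inequality $\pi(g)^2\le(1-\pi_k)\|g\|^2$, so $\|h\|^2\le\|g\|^2/\pi_k$. Furthermore,
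\[
2\langle g,G_kg\rangle=2\langle h,G_kh\rangle=2\langle h,Fh\rangle=\|h\|^2+\sigma_h^2 .
\]
The self-adjoint operator $G_k+G_k^*$ therefore has its spectrum in $[0,(b+1)/\pi_k]$. Both $G_k$ and $G_k^*$ have nonnegative entries, so $|G_kg|\le(G_k+G_k^*)|g|$ pointwise for every $g$. This proves the first bound. The second follows from (\ref{FG}) with $\pi_k=p$.
\QED

The next lemma says that a mode which oscillates for many periods before it decays must be spread over many states.

\begin{lemma}\label{spread}
Let $P$ be any transition matrix with stationary distribution $\pi$. Let $\|f\|=1$, let $\omega$ be real, and put $r=(P-I)f-\ii\omega f$. Then
\[
|\omega|\sum_x\pi_x^2|f(x)|^4\le11\,\|r\| .
\]
\end{lemma}

\pf
By stationarity,
\begin{equation}\label{dirichlet}
\frac12\sum_{x,y}\pi_xP(x,y)|f(y)-f(x)|^2=\Re\langle f,(I-P)f\rangle=-\Re\langle f,r\rangle\le\|r\| .
\end{equation}
Put $\nu_x=\pi_x|f(x)|^2$, so that $\sum_x\nu_x=1$. Let $\theta_x$ be an argument of $f(x)$, and let $d$ denote distance on $\mathbb R/2\varpi\mathbb Z$. The function
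\[
\psi_0(\theta)=\max_x\big(\varpi\nu_x-d(\theta,\theta_x)\big)_+
\]
is 1-Lipschitz and satisfies $\psi_0(\theta_x)\ge\varpi\nu_x$. Bounding the maximum by the sum shows that its mean over the circle is at most $(\varpi/2)\sum_x\nu_x^2$. Let $\psi$ be $\psi_0$ minus this mean. Then
\begin{equation}\label{tent}
\sum_x\nu_x\psi(\theta_x)\ge\frac\varpi2\sum_x\nu_x^2 .
\end{equation}
Let $g$ be the periodic primitive of $\psi$ with mean zero. The mean distance to a given point of the circle is $\varpi/2$, so $|\psi|\le\varpi/2$ and $|g|\le\varpi^2/4$.

Identify $\mathbb C$ with $\mathbb R^2$ and define $\Phi(\rho e^{\ii\theta})=\rho^2g(\theta)$. This function is continuously differentiable, with $\nabla\Phi(0)=0$. Off finitely many rays, its Hessian in the orthonormal polar frame is
\[
\begin{pmatrix}2g&\psi\\ \psi&2g+\psi'\end{pmatrix},
\]
which has norm at most $\varpi^2/2+\varpi/2+1<8$. Hence $\nabla\Phi$ is 8-Lipschitz. Stationarity gives
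\[
\sum_{x,y}\pi_xP(x,y)\big\{\Phi(f(y))-\Phi(f(x))\big\}=0 .
\]
Expand each term to first order about $f(x)$, and bound the remainders by (\ref{dirichlet}). We obtain
\[
\Big|\sum_x\pi_x\nabla\Phi(f(x))\cdot\big(\ii\omega f(x)+r(x)\big)\Big|\le8\|r\| .
\]
Since $|\nabla\Phi(z)|\le8|z|$, the terms in $r$ contribute at most $8\|r\|$. Since $\nabla\Phi(z)\cdot\ii z=|z|^2\psi(\arg z)$, the other terms add up to $\omega\sum_x\nu_x\psi(\theta_x)$. The result follows from (\ref{tent}) and $32/\varpi<11$.
\QED

\begin{lemma}\label{resolvent}
If $P\in\mathcal P(\pi;a,b)$, $|z|=1$ and $f\in L_0$, then $\|(P-z)f\|\ge q\|f\|/(128R)$.
\end{lemma}

\pf
Take $\|f\|=1$, and put $\delta=\|(P-z)f\|$ and $h=(I-P)f$. By (\ref{energy}) and $a\ge1$,
\[
\Re\langle f,h\rangle\le\langle h,\Gamma h\rangle=1-\|Pf\|^2\le2\delta .
\]
Hence $1-\Re z\le3\delta$. Let $\omega=\Im z$. The function $r$ of Lemma \ref{spread} equals $(P-z)f-(1-\Re z)f$, so $\|r\|\le4\delta$. It suffices to show that $\|r\|>q/(32R)$.

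Suppose not. By Lemma \ref{green}, $1/R\le\|h\|\le|\omega|+\|r\|$, so $|\omega|\ge31/(32R)$. From $Pf=(1+\ii\omega)f+r$ we get $P|f|\ge|f|-|r|$. Applying $G_k$ gives $|f|\le|f(k)|+G_k|r|$, and therefore
\[
|f(k)|\ge1-\|G_k\|\,\|r\| .
\]
If $\pi_k\ge q/2$, then $\|G_k\|\le2R/q$ and so $|f(k)|\ge15/16$. These states contribute at least $q/2$ to $\sum_k\pi_k^2$. Lemma \ref{spread} now gives
\[
11\|r\|\ge\frac{31}{32R}\cdot\frac q2\Big(\frac{15}{16}\Big)^4>\frac{11q}{32R},
\]
a contradiction.
\QED

\noindent\textbf{proof of Theorem \ref{main}, part 1:}
By (\ref{finite}) and Lemma \ref{green}, $\var(\bar h_n)\le(b/n+4R^2/n^2)\var_\pi(h)$. Hence $\tav\le\lceil8R\rceil\le18b/p$.

By (\ref{energy}) and Lemma \ref{green}, $\|P\|^2\le1-a/R^2$. Hence $\trel\le3R^2/a$.

For a second bound on $\trel$ we use a discrete form of the cutoff argument for the Gearhart--Pr\"uss theorem (see Wei 2021). Fix $t\ge2$ and $f\in L_0$ with $\|f\|=1$. Let $v_j=\sin(\varpi j/t)P^jf$ for $0\le j\le t$, and $v_j=0$ for all other integers $j$. Then
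\[
\sum_j(v_{j+1}-Pv_j)z^{-j}=(z-P)\sum_jv_jz^{-j}.
\]
Put $M=128R/q$. Parseval's identity, Lemma \ref{resolvent} and $\|P\|\le1$ give
\[
\frac t2\|P^tf\|^2\le\sum_j\|v_j\|^2\le M^2\sum_{j=0}^{t-1}\Big(\sin\frac{\varpi(j+1)}t-\sin\frac{\varpi j}t\Big)^2\le\frac{M^2\varpi^2}{2t}.
\]
Thus $\|P^t\|\le\varpi M/t$, and $\trel\le1100R/q$. Since $R\le2b/p$, the two bounds together give
\[
\trel\le2200\min\Big\{\frac{b^2}{ap^2},\frac b{pq}\Big\}\le4400\,\Lambda .
\]
\QED

\begin{flushleft}
3.2 Construction
\end{flushleft}

Place the states $1,\ldots,m$ around a circle in any order, and define
\[
\mu_x=R\pi_x,\quad s_x=\max\{a,\mu_x-1\},\quad
\alpha_x=\frac{2\mu_x}{s_x+\mu_x+1},\quad
\beta_x=\frac{s_x+\mu_x-1}{s_x+\mu_x+1}.
\]
Then $a\le s_x\le b$, $0<\alpha_x\le1$ and $0<\beta_x<1$. The \emph{pointer chain} moves from $x$ as follows.
\begin{enumerate}
\item With probability $\beta_x$, the next state is $x$.
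\item Otherwise a pointer advances through $x+1,x+2,\ldots$ modulo $m$. Each time it reaches a site $y$, it stops with probability $\alpha_y$. The next state is the site where it stops.
\end{enumerate}
The idea comes from Poisson sampling in signal processing (Shapiro and Silverman 1960). If a uniform rotation is observed at Poisson times, the counts in disjoint arcs during one lap are independent, with variance equal to their mean, however slow the rotation. When $s_x=1$, the parameters above reproduce these two moments in a finite Markov chain.

\begin{lemma}\label{cov}
The pointer chain is irreducible, has stationary distribution $\pi$, and satisfies
\begin{equation}\label{diag}
\sigma_h^2=\sum_x\pi_xs_xh(x)^2\qquad\textrm{for all real }h\in L_0 .
\end{equation}
It belongs to $\mathcal P(\pi;a,b)$, as does a reversible chain with the same $\Sigma$.
\end{lemma}

\pf
Irreducibility follows from $P(x,x+1)>0$. Start the pointer as it reaches site 1, and let $N_x$ be the number of iterations spent at $x$ during one lap. These numbers are independent over sites and laps, and $\Prob(N_x\ge j)=\alpha_x\beta_x^{j-1}$ for $j\ge1$. Thus
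\[
\E N_x=\frac{\alpha_x}{1-\beta_x}=\mu_x,\qquad
\var(N_x)=\mu_x\frac{1+\beta_x}{1-\beta_x}-\mu_x^2=\mu_xs_x .
\]
A lap lasts $R$ iterations on average, so the limiting frequency of $x$ is $\pi_x$. The first $n$ iterations consist of $(1+o(1))n/R$ laps, almost surely, and a remainder of length $o_P(\sqrt n)$. The central limit theorem for a random number of summands (Anscombe 1952) gives $\sigma_h^2=R^{-1}\var\big(\sum_xh(x)N_x\big)$, which is (\ref{diag}).

For the last assertion put $w(x)=2/(s_x+1)\le1$ and
\[
P_0(x,y)=(1-w(x))\mathbb I(x=y)+\frac{w(x)w(y)\pi_y}{\pi(w)} .
\]
This chain is irreducible and in detailed balance with $\pi$. For real $h\in L_0$ we have $(I-P_0)(h/w)=h$. Its asymptotic variance is therefore $\sum_x\pi_x(2/w(x)-1)h(x)^2$, which is again (\ref{diag}).
\QED

Put $u_x=\pi_1+\cdots+\pi_x\in\mathbb R/\mathbb Z$ and $\bar s=\sum_x\pi_xs_x$. Note that $\bar s\le b\le Rp$ and $\bar s\le a+Rq$.

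\begin{lemma}\label{local}
For the pointer chain, any $x\in S$, any $t\ge0$ and any $0<\eta\le1$,
\[
\Prob_x\Big\{{\rm dist}\big(u_{X_t},\,u_x+t/R\big)>\eta+p\Big\}\le\frac2{\eta^2}\Big(\frac{t\bar s}{R^2}+5p\Big).
\]
\end{lemma}

\pf
Let $x_j=x+j$ modulo $m$, and let $D_j=\pi_{x_1}+\cdots+\pi_{x_j}$, with $D_0=0$. Let $Y_j$ be the number of iterations after time 0 that are completed before the pointer makes its $(j+1)$st advance. The variable $Y_0$ is geometric on $\{0,1,\ldots\}$ with mean $(s_x+\mu_x-1)/2\le b$, so $\E Y_0^2\le2b^2+b\le2R^2p^2$. The later increments are independent, with the laws of the $N_{x_j}$. Each site occurs at most $D_j+1$ times among $x_1,\ldots,x_j$. Therefore
\begin{equation}\label{second}
\E(Y_j-RD_j)^2\le2R^2p^2+(D_j+1)R\bar s .
\end{equation}
We have $u_{X_t}=u_x+D_J$, where $J=\min\{j:Y_j\ge t\}$.

If $D_J>t/R+\eta+p$, the first index $j$ with $D_j\ge t/R+\eta$ is less than $J$, so $Y_j<t\le RD_j-\eta R$. If $D_J<t/R-\eta$, the last index $j$ with $D_j\le t/R-\eta$ is at least $J$, so $Y_j\ge t\ge RD_j+\eta R$. Both indices are nonrandom and satisfy $D_j\le t/R+2$. Markov's inequality and (\ref{second}) bound each of the two probabilities by $\eta^{-2}(2p^2+t\bar s/R^2+3p)$.
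\QED

\noindent\textbf{proof of Theorem \ref{main}, part 2:}
Let $p_0=10^{-7}$ and $c_0=5p_0$. Suppose first that $p\le p_0$, and take the pointer chain. Since $R\ge b/p$, we have $R^2/\bar s\ge R^2/(a+Rq)\ge\Lambda$.

Let $t\le c_0R^2/\bar s$ and $\eta=0.01$. The probability in Lemma \ref{local} is then at most $0.02$. The states $y$ with $u_y$ within $\eta+p$ of a given point have total mass at most $2\eta+3p<0.03$. This proves the statement on total variation.

Put $f(x)=e^{2\varpi\ii u_x}$. Comparing $\pi(f)$ with $\int_0^1e^{2\varpi\ii u}du=0$ gives $|\pi(f)|\le\varpi p<0.01$. For the same $t$ and every $x$,
\begin{equation}\label{phase}
\E_x\big|f(X_t)-e^{2\varpi\ii t/R}f(x)\big|\le2\varpi(\eta+p)+0.04<0.11 .
\end{equation}
Hence $|P^t(f-\pi(f))|\ge0.88$ everywhere, while $\|f-\pi(f)\|\le1$. It follows that $\trel>c_0\Lambda$.

If $t\le c_0R$, then (\ref{phase}) applies and gives $\Re\E_\pi f(X_t)\overline{f(X_0)}\ge0.88$. So $\E_\pi|\bar f_n-\pi(f)|^2\ge0.87$ for $n\le c_0R$. The variances of $\Re f$ and $\Im f$ under $\pi$ add up to at most 1, and we conclude that $\tav>c_0R$.

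Suppose now that $p>p_0$. Take the reversible chain that holds with probability $\rho=(b-1)/(b+1)$ and otherwise draws from $\pi$. It has $\Gamma=bI$, and every lag-$t$ autocorrelation equals $\rho^t$. Hence $\tav\ge\trel\ge\max\{1,(b-1)/2\}\ge b/3$. This suffices, since $q\ge p^2$ shows that $\Lambda$ and $b/p$ are both at most $b/p_0^3$.
\QED

\begin{flushleft}
3.3 The covariance of independent sampling
\end{flushleft}

The class $\mathcal P(\pi;1,1)$ consists of the chains with $\Sigma={\rm diag}(\pi)-\pi\pi'$. For each of them, $V_n$ has the same limit law as under independent sampling. Here we can identify the constant.

\begin{theorem}\label{sharp}
Let $p<1/20$. Every $P\in\mathcal P(\pi;1,1)$ satisfies $\|P^t\|=\|P\|^t$ and
\[
\|P\|\le\big\{1+\varpi^2p^2(1-20p)^2\big\}^{-1/2},\qquad
\tmix\le\frac{64}{p^2}+\Big\lceil\frac4p\log\frac{16}{\min_x\pi_x}\Big\rceil .
\]
The pointer chain with $a=b=1$ has $\|P\|\ge\cos(\varpi p)$. Consequently, uniformly over targets as $p\to0$,
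\[
\max_{P\in\mathcal P(\pi;1,1)}\trel=\frac{2+O(p)}{\varpi^2p^2}.
\]
\end{theorem}

\pf
Since $\Gamma=I$, the operator $F-I$ is skew-adjoint. Thus $P=I-F^{-1}$ is normal on $L_0$, and so also on $L^2(\pi)$. Its nonzero eigenvalues have the form $\xi_j=1/(1+\ii\omega_j)$ with $\omega_j$ real. The $\omega_j$ are symmetric about zero, and $\omega_0=0$ corresponds to the constants. Unless $\|P\|=0$, we have $\|P\|=(1+\omega_1^2)^{-1/2}$, where $\omega_1$ is the smallest positive $\omega_j$.

Fix $k$ with $\pi_k=p$, so that $\|G_k\|\le2/p$. For $j\ge1$ we have $G_k^j\mathbf 1(x)=\E_x\binom{T_k+j-1}{j}$. Summing the binomial series gives
\begin{equation}\label{mgf}
\E_\pi(1-w)^{-T_k}\le\frac1{1-2w/p},\qquad0\le w<p/2 .
\end{equation}

\emph{The bound on $\|P\|$.} We must show that $\omega_1\ge\varpi p(1-20p)$. We may assume $\omega_1\le\varpi p$, so that $\omega_1^2<p/2$. Let $T$ be the return time to $k$, and put $\rho=(1+\omega_1^2)^{1/2}$. The inequality of arithmetic and geometric means gives $T\rho^{T-1}\le\sum_{j<T}\rho^{2j}$. Kac's formula $\Prob_\pi(T_k=j)=p\,\Prob_k(T>j)$ (Aldous and Fill 2002, Chapter 2) and (\ref{mgf}) with $w=\omega_1^2$ then yield
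\begin{equation}\label{ret}
\E_k\big(T\rho^{T-1}\big)\le\frac1p\,\E_\pi\rho^{2T_k}\le\frac1{p-2\omega_1^2}.
\end{equation}
The same estimates show that $\varphi(z)=\E_kz^T$ converges in a disc of radius greater than $\rho$.

An eigenfunction $f$ for $\xi_1$ cannot vanish at $k$. Otherwise, applying $G_k$ to $(I-P)|f|\le(1-|\xi_1|)|f|$ would give $p/2\le1-|\xi_1|\le\omega_1^2/2$.

The renewal identity is $\{1-\varphi(z)\}^{-1}=(I-zP)^{-1}(k,k)$, and it extends meromorphically to the disc of convergence of $\varphi$. Expand its right side in orthonormal eigenfunctions $f_j$, and put $z=1+\ii\omega$ with $0<\omega<\omega_1$. Since $(1-z\xi_j)^{-1}=1+\ii z/(\omega-\omega_j)$, we get
\[
\frac1{1-\varphi(z)}=1+\ii zH(\omega),\qquad
H(\omega)=\sum_{j:\,\xi_j\ne0}\frac{p\,|f_j(k)|^2}{\omega-\omega_j}.
\]
Equivalently,
\[
\chi(\omega):=\E_kz^{T-1}=\frac1{1-\ii v(\omega)},\qquad v(\omega)=\frac1{H(\omega)}-\omega ,
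\]
where $\chi=0$ when $H=0$.

On $(0,\omega_1)$ the real function $H$ decreases from $+\infty$ to $-\infty$. So $v$ passes continuously from $0$ to $+\infty$, and then from $-\infty$ to $-\omega_1$. The points $1/(1-\ii v)=(1+e^{2\ii\arctan v})/2$ form a circle of circumference $\varpi$, on which $\arctan v$ measures arc length. The curve $\chi$ therefore has length at least $\varpi-\omega_1$. Its speed is at most $\E_k(T\rho^{T-1})-1$. By (\ref{ret}), $\varpi\le\omega_1/(p-2\omega_1^2)$, and so $\omega_1\ge\varpi p(1-2\varpi^2p)\ge\varpi p(1-20p)$.

\emph{The bound on $\tmix$.} The time reversal $P^*$ also belongs to $\mathcal P(\pi;1,1)$. Put $h=\mathbf 1_k/p-1$ and $g=F^*h$. Since $G_k^*h=-G_k^*\mathbf 1$, identity (\ref{FG}) for $P^*$ gives $\|g\|\le2/p$. The function $d_t=(P^*)^th$ equals $P^t(k,\cdot)/\pi-1$. By (\ref{energy}),
\[
\|d_t\|^2=\|(P^*)^tg\|^2-\|(P^*)^{t+1}g\|^2 .
\]
As $\|d_t\|$ is nonincreasing, summation gives $(t+1)\|d_t\|^2\le4/p^2$. By (\ref{mgf}) with $w=p/4$ and the strong Markov property, the total variation distance from $P^{s+t}(x,\cdot)$ to $\pi$ is at most
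\[
\frac{2}{\pi_x}e^{-ps/4}+\frac1{p\sqrt{t+1}}.
\]
Choose $s$ and $t$ to make each term at most $1/8$.

\emph{The pointer chain.} Put $\kappa_x=\pi_x/p$, so that $\alpha_x=2\kappa_x/(1+\kappa_x)$ and $\beta_x=\kappa_x/(1+\kappa_x)$. For any $f$,
\[
Pf(x)=\beta_xf(x)+(1-\beta_x)\tilde f(x+1),
\]
where $\tilde f$ is the unique periodic solution of $\tilde f(x)=\alpha_xf(x)+(1-\alpha_x)\tilde f(x+1)$. Since $m>2$, there is $\omega>0$ with $\sum_x\arctan(\kappa_x\omega)=\varpi$. Put $\xi=1/(1+\ii\omega)$. The product of the ratios $(1+\ii\kappa_x\omega)/(1-\ii\kappa_x\omega)$ is 1, so there are nonzero periodic $f$ and $\tilde f$ with
\[
\tilde f(x)=\xi(1+\ii\kappa_x\omega)f(x),\qquad\tilde f(x+1)=\xi(1-\ii\kappa_x\omega)f(x).
\]
Substitution verifies the equation for $\tilde f$ and gives $Pf=\xi f$. By concavity, $\arctan(\kappa_x\omega)\ge\kappa_x\arctan\omega$. Hence $\arctan\omega\le\varpi p$, and $|\xi|=\cos(\arctan\omega)\ge\cos(\varpi p)$.

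The two bounds on $\|P\|$ are both of the form $\exp\{-\frac12\varpi^2p^2(1+O(p))\}$, which proves the last assertion.
\QED

\begin{example}
Let $\pi$ be uniform and $a=b=1$. Then $\alpha_x=1$ and $\beta_x=1/2$, so the pointer chain stays at $x$ or moves to $x+1$ with equal probability. At the other extreme, fix a small $p$ and spread the remaining mass $1-p$ over arbitrarily many lighter states. Theorem \ref{sharp} shows that these extra states do not change the worst relaxation time, even in its leading constant.
\end{example}

\begin{center}
4. APPLICATIONS
\end{center}

\begin{flushleft}
4.1 Application 1: the test of stationarity on a uniform target
\end{flushleft}

Let $E_x=0$ for all $x$. The weights in the limit law of $V_n$ are then the eigenvalues of $m^{-2}\Gamma$. For the uniform chain of Example 1, this law is $m^{-2}\chi^2_{m-1}$, and the only reversible chain with the same limit law is independent sampling. The weights are equal, so the Lyapunov condition imposed by Cosma and Asgharian holds. Their test, calibrated by this law, declares stationarity when
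\[
U_n:=\frac{m^2V_n-(m-1)}{\sqrt{2(m-1)}}<z_{\alpha/2}.
\]
We show that the calibration becomes accurate long before the chain mixes.

\begin{theorem}
Run the uniform chain of Example 1 from any fixed state. Let $m\to\infty$ with $n/m^{3/2}\to\infty$ and $n/m^2\to0$. Then $U_n$ converges in law to $\Normal(0,1)$, so the test accepts with probability tending to $1-\alpha/2$. The total variation distance between the law of $X_n$ and $\pi$ tends to 1.
\end{theorem}

\pf
The displacement at time $n$ is binomial with standard deviation $\sqrt n/2=o(m)$. This proves the last statement.

By symmetry, start at state 1. The sojourn times $N_{j,x}$ at $x$ in lap $j$ are independent and geometric, with mean 2 and variance 2. Put $\ell=\lfloor n/(2m)\rfloor-1$, so that $2m\le n-2m\ell<4m$. Since $\sqrt n=o(m)$, with probability tending to 1 the run ends in one of the laps $\ell+1,\ell+2,\ell+3$. On this event write
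\[
n\hat\pi_x=2\ell+A_x+B_x,\qquad A_x=\sum_{j\le\ell}(N_{j,x}-2),
\]
where $B_x$ counts the visits after lap $\ell$. Then $\sum_xB_x^2=O_P(m)$. Kolmogorov's maximal inequality gives
\[
\Big|\sum_xA_xB_x\Big|\le\sum_{j=\ell+1}^{\ell+3}\max_y\Big|\sum_{x\le y}A_xN_{j,x}\Big|=O_P(\sqrt n).
\]
Since $\sum_x(A_x+B_x)=n-2m\ell=O(m)$ and $2m\ell/n=1+O(m/n)$, it follows that
\[
m^2V_n=\frac mn\sum_x\Big(n\hat\pi_x-\frac nm\Big)^2=\sum_x\frac{A_x^2}{2\ell}+O_P(m^2/n).
\]
The error is $o_P(\sqrt m)$. The summands are independent and identically distributed, with mean 1, variance tending to 2 and bounded fourth moments. Lyapunov's theorem completes the proof.
\QED

The same conclusion holds after a burn-in of $o(m^2)$ iterations, because the law of $V_n$ does not depend on the initial state.

\begin{flushleft}
4.2 Application 2: two reversible updates in sequence
\end{flushleft}

One might hope to recover (\ref{rev}) for samplers each of whose component updates satisfies detailed balance. Suppose that the states can be numbered so that $\pi_x=\pi_{x'}$, where $x'=m+1-x$. This holds for uniform targets and for Ising models without external field.

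For the pointer chain in this order, $\pi_x(1-\beta_x)=\alpha_x/R$, and so
\[
\pi_xP(x,y)=\pi_x\beta_x\mathbb I(x=y)+\frac{\alpha_x\alpha_y\prod_{z\in(x,y)}(1-\alpha_z)}{R\big\{1-\prod_{z\in S}(1-\alpha_z)\big\}}.
\]
Here $(x,y)$ is the set of sites strictly between $x$ and $y$ in the forward direction, and $(x,x)=S\setminus\{x\}$. Reflection maps $(x,y)$ onto $(y',x')$, so $\pi_xP(x,y)=\pi_{y'}P(y',x')$. The kernels
\[
K_1(x,y)=\mathbb I(y=x'),\qquad K_2(x,y)=P(x',y)
\]
are therefore both in detailed balance with $\pi$, and $P=K_1K_2$. For these targets, Theorems \ref{main} and \ref{sharp} remain true when the classes are restricted to products of two reversible updates.

\begin{center}
5. CONCLUSION
\end{center}

The limit theorem for $V_n$ extends to nonreversible chains, but the limit then says much less about convergence. When all integrated autocorrelation times lie in $[a,b]$ with $a\ge1$, Theorem \ref{main} gives the order of the loss for each target. Ergodic averages may need $1/p$ times longer than under detailed balance, and decorrelation may need up to $1/(pq)$ times longer. For a fixed continuous density on a cube in $d$ dimensions, discretized on a fine grid of width $w$, these factors are of order $w^{-d}$ and $w^{-2d}$.

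The closest earlier result known to us is that of Dmitriev and Dynkin (1946): every eigenvalue $\xi$ of an $m$-state chain satisfies $|\Im\xi|\le\cot(\varpi/m)(1-\Re\xi)$. For $\xi\ne1$, our hypothesis gives $\Re\{1/(1-\xi)\}\le(b+1)/2$, and the two inequalities combine to give $1-\Re\xi\ge2\sin^2(\varpi/m)/(b+1)$. This already shows that the uniform chain of Example 1 maximizes $\|P\|$ in its class. In general, however, it controls only eigenvalues, and it ignores the target. Lemma \ref{spread} can be read as a version of their inequality, with a worse constant, in which $m$ is replaced by the effective number of states that carry the eigenfunction. It is also close in spirit to the lower bound of Aldous and Shepp (1987) on the variability of a phase-type distribution.

The first bound on $\trel$ in Subsection 3.1 is a bound on the multiplicative reversibilization of Fill (1991). The quantity $\|F\|$ is the relaxation time in the sense of Chatterjee (2023), who established its role for ergodic averages and contrasted it with the mixing time for biased walks on a cycle. Lemma \ref{green} bounds it in terms of $\Sigma$. Mehta and Schulman (2019) study a related loss, between the eigenvalue gap and the edge expansion of nonreversible chains.

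Our results have several limitations. They describe the worst case over a range of covariances, and a particular $\Sigma$ may allow a better bound. They assume $a\ge1$, which excludes antithetic samplers; some lower bound is needed, since a deterministic cycle has $\Sigma=0$ and never mixes. For general $a$ and $b$, the resulting upper bound on $\tmix$ carries an extra factor of order $\log(1/\min_x\pi_x)$. Finally, the slow chains are built for the purpose, and we do not claim that the single-variable samplers used by Cosma and Asgharian behave like them.

\begin{center}
REFERENCES
\end{center}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aldous, D., and Fill, J. A. (2002), \textit{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph.
\item Aldous, D., and Shepp, L. (1987), ``The least variable phase type distribution is Erlang,'' \textit{Stochastic Models}, 3, 467--473.
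\item Anscombe, F. J. (1952), ``Large-sample theory of sequential estimation,'' \textit{Proceedings of the Cambridge Philosophical Society}, 48, 600--607.
\item Chatterjee, S. (2023), ``Spectral gap of nonreversible Markov chains,'' arXiv:2310.10876.
\item Cosma, I. A., and Asgharian, M. (2008), ``Principle of detailed balance and convergence assessment of Markov Chain Monte Carlo methods and simulated annealing,'' arXiv:0807.3151.
\item Diaconis, P., Holmes, S., and Neal, R. M. (2000), ``Analysis of a nonreversible Markov chain sampler,'' \textit{Annals of Applied Probability}, 10, 726--752.
\item Dmitriev, N., and Dynkin, E. (1946), ``On characteristic roots of stochastic matrices,'' \textit{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 10, 167--184.
\item Fill, J. A. (1991), ``Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process,'' \textit{Annals of Applied Probability}, 1, 62--87.
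\item Jones, G. L. (2004), ``On the Markov chain central limit theorem,'' \textit{Probability Surveys}, 1, 299--320.
\item Kemeny, J. G., and Snell, J. L. (1960), \textit{Finite Markov Chains}, Van Nostrand.
\item Lysy, M., Asgharian, M., and Partovi Nia, V. (2017), ``A convergence diagnostic for Bayesian clustering,'' arXiv:1712.02750.
\item Mehta, J. C., and Schulman, L. J. (2019), ``Edge expansion and spectral gap of nonnegative matrices,'' arXiv:1909.12497.
\item Shapiro, H. S., and Silverman, R. A. (1960), ``Alias-free sampling of random noise,'' \textit{Journal of the Society for Industrial and Applied Mathematics}, 8, 225--248.
\item Vialaret, M., and Maire, F. (2018), ``On the convergence time of some non-reversible Markov chain Monte Carlo methods,'' arXiv:1807.02614.
\item Wei, D. (2021), ``Diffusion and mixing in fluid flow via the resolvent estimate,'' \textit{Science China Mathematics}, 64, 507--518.
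\end{list}

\end{document}
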